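\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\SPD}{\mathbb S_{++}}
\newcommand{\Pdet}{\mathscr P_d}
\newcommand{\C}{\mathcal C}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dT}{d_{\mathrm T}}
\newcommand{\dai}{d_{\mathrm{AI}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

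\title{Causal Geometrodynamics:\\
Convex Chasing in Every Hilbert Geometry\\
with Nearly Linear Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer must revise its positive-definite controller as information
arrives, and the smallest revision at each step can add up to arbitrarily more
deformation than was necessary. We ask how closely a causal rule can approach
the least total deformation in hindsight. Deformation is measured by the
logarithm of the relative condition number, which is Hilbert's projective
metric, and each request is a cone that is convex in the ordinary linear sense.
On every proper cone of dimension \(n\ge2\) we construct a deterministic rule
with competitive ratio \(O(n\log^4n)\), independent of the horizon and of the
distance to the boundary. Christianson's lower bound for normed spaces
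transfers to every cone, so this ratio is optimal up to the logarithmic factor.
On the full cone of \(d\times d\) positive-definite matrices the optimal ratio
is \(\Theta(d^2)\). On an \(n\)-dimensional linear family of controllers it is
\(n\) up to logarithms, whatever the matrix size.

The rule averages extreme points of the set of descending feasible histories
against a barrier-weighted log-concave measure. Its analysis rests on a
concentration theorem in the order of the cone: under a polylogarithmic multiple
of the entropic barrier plus any convex potential, the barrier gradient stays
close to its mean. For multi-secant requests with a free scalar gauge, a
rank-one variant is \(d(d+2)/\sqrt2\)-competitive in the affine-invariant
Riemannian metric on determinant-one matrices. We bound movement only and claim
no running time.
\end{abstract}

\section{Introduction}

Many positive-definite controllers \(P\) realize the same visible action
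\(PA=B\). \citet{li2026} shows that the determinant-one solutions form a
totally geodesic fiber for the affine-invariant Riemannian metric (AIRM), and
selects the point of least deformation. For \(T\) nested actions of one fixed
Hessian with known determinant, the successive projections have total length at
most \(\sqrt T\) times the initial error. Structured controllers, noisy secants
and an unknown scalar gauge lie outside that theory.

An optimizer meets a changing stream of constraints, so the quantity to
minimize is the deformation of its whole path. Nearest-point selection can miss
this minimum by an unbounded factor (Proposition~\ref{prop:greedy}). We ask
for a rule that sees requests \(K_1,K_2,\dots\) one at a time, picks
\(P_t\in K_t\), and guarantees
\[
 \sum_{t=1}^T\dH(P_{t-1},P_t)
 \le R\inf_{O_0=P_0,\ O_t\in K_t}\ \sum_{t=1}^T\dH(O_{t-1},O_t),
 \qquad
 \dH(P,Q)=\log\frac{\lambda_{\max}(P^{-1}Q)}{\lambda_{\min}(P^{-1}Q)},
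\]
with \(R\) independent of \(T\) and of the conditioning.

The constraints of interest include sparsity patterns, secant equations with
tolerances, and bounds on a preconditioned condition number. They are convex in
the entries of \(P\), but need not be geodesically convex for AIRM. The cost is
a congruence-invariant metric and does not come from a norm. Both features are
governed by the order of a convex cone, so we treat all cones at once.

Let \(h_t\) be the support function of the endpoints of all feasible histories
that descend in this order, and let \(F\) be a barrier on the dual cone. Our
rule is the mean of \(\nabla h_t\) under the density proportional to
\(e^{-h_t-F}\). Integration by parts gives
\[
 \int\nabla h_t\,e^{-h_t-F}=\int(-\nabla F)\,e^{-h_t-F}.
\]
The left side shows that the rule is feasible. The right side increases with
\(t\) in the cone order. If \(-\nabla F\) is concentrated in that order, the
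movement is controlled by the growth of \(\log\int e^{-h_t-F}\), and that growth
is controlled by the offline optimum.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=0.2em]
\item \textbf{Every Hilbert geometry.}
For convex requests in any proper cone of dimension \(n\ge2\), the optimal
deterministic ratio lies between \(\Omega(n)\) and \(O(n\log^4n)\). For
\(d\times d\) positive-definite matrices it is \(\Theta(d^2)\)
(Theorem~\ref{thm:main}). The upper bounds are proved here; the lower bounds
are deduced from \citet{christianson2026}.

\item \textbf{Order concentration.}
For the entropic barrier of any proper cone, a multiple \(O(\log^4n)\)
concentrates the gradient in the cone order, uniformly over added convex
potentials (Theorem~\ref{thm:entropic}).

\item \textbf{Controllers and secants.}
The general bound covers every linear controller family, with noisy secants and
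an unknown gauge (Corollary~\ref{cor:families}). For exact multi-secant
requests we obtain explicit \(O(d^2)\) ratios in AIRM itself, provided that
either the gauge or the determinant is left free (Theorem~\ref{thm:secant}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:reduction} defines the rule, and
Section~\ref{sec:concentration} states the concentration theorems.
Sections~\ref{sec:ratios} and~\ref{sec:secant} give the competitive ratios.
The proofs and a comparison with the closest work are in the appendices.

\section{Related Work}

\paragraph{Convex body chasing.}
The problem is due to \citet{friedman1993}, and \citet{blls2019} gave the first
finite ratio in every Euclidean dimension. Building on the Steiner-point method
of \citet{bklls2020}, \citet{argue2020} and \citet{sellke2020} obtained linear
ratios. Sellke's bound holds for every norm, and \citet{christianson2026} proved
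a matching \(\Omega(n)\) bound for every norm. Averaging the optimizers of a
randomly tilted work function and integrating by parts is Sellke's idea.
Deducing feasibility from a reflection symmetry, as in
Section~\ref{sec:secant}, follows \citet{argue2020}. We replace the fixed dual
ball of a normed space by a measure on the dual cone that relocates itself.
Every norm is the tangent norm of some Hilbert geometry, so normed spaces are
the small-scale limits of our setting. We know of no earlier competitive bound
for general Hilbert geometries. Other nearby results concern packing and
covering constraints with \(\ell_1\) movement \citep{bhattacharya2023} and
dynamic regret on manifolds \citep{hu2023}.

\paragraph{Barriers and log-concave measures.}
The characteristic function of a cone is classical \citep{vinberg1963}. Its
logarithm is the universal barrier \citep{guler1996}, whose conjugate is the
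entropic barrier \citep{bubeckeldan2015}. \citet{laddha2020} controlled their
third derivatives through the Kannan--Lov\'asz--Simonovits (KLS) constant. We
use that observation, the KLS bound of \citet{klartag2023}, and the mean-width
bound of \citet{milman2015}. Our matrix moment estimate adapts the matrix
Poincar\'e method \citep{aoun2020,huang2021}. Comparison with a Gaussian through
stochastic localization \citep{eldan2013} is due to \citet{eldanlehec2014}; we
apply it to a nonlinear image of a log-concave vector.

\paragraph{Secant updates.}
Least-change updates minimize one revision at a time
\citep{dennis1979,fletcher1991,li2026}. Keeping an approximation on one side of
a moving Hessian by scalar inflation is the correction strategy of
\citet{rodomanov2021}, where a bound on the drift is available. Our descending
histories hedge over all inflation schedules and need no such bound.

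\paragraph{Scope.}
Each request is revealed in full before the response. Convexity always refers
to straight segments. Nonlinear families such as Kronecker products are not
covered.

\section{Variational Reduction of Request Histories}
\label{sec:reduction}

\subsection{Cones and requests}

Let \(\C\subset\R^n\), \(n\ge2\), be a \emph{proper} cone: it is nonempty, open
and convex, and its closure contains no line. Write \(x\le x'\) when
\(x'-x\in\overline\C\), and let \(\C^*\) be the interior of the dual cone. For
\(x,x'\in\C\) and \(u\in\R^n\), put
\begin{align*}
 M(x/x')&=\inf\{\lambda:x\le\lambda x'\},
 &\dH(x,x')&=\log M(x/x')+\log M(x'/x),\\
 \norm u_x&=\sup_{\theta\in\C^*}\frac{|\ip\theta u|}{\ip\theta x},
 &\dT(x,x')&=\log\max\{M(x/x'),M(x'/x)\}.
\end{align*}
Hilbert's metric \(\dH\) is a metric on rays, and Thompson's metric \(\dT\) is a
metric on \(\C\). The definitions give
\begin{equation}
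 \norm u_x\le\norm{x'}_x\norm u_{x'},
 \qquad
 x\le x'\ \Longrightarrow\ \dH(x,x')\le\norm{x'-x}_x.
 \label{eq:order}
\end{equation}

A \emph{request} is a nonempty, relatively closed, convex subcone of \(\C\).
Given \(x_0\in\C\) and requests \(K_1,\dots,K_T\), let \(\OPT_T\) be the infimum
of \(\sum_t\dH(o_{t-1},o_t)\) over \(o_0=x_0\) and \(o_t\in K_t\). A rule is
\emph{\(R\)-competitive} if its response \(x_t\in K_t\) depends only on
\(x_0,K_1,\dots,K_t\) and always satisfies
\[
 \sum_{t=1}^T\dH(x_{t-1},x_t)\le R\,\OPT_T.
\]
No additive constant is allowed. Let \(R(\C)\) be the infimum of such \(R\) over
deterministic rules. Slicing the cone gives the equivalent problem of chasing
convex subsets of a bounded convex domain in its Hilbert metric.

\subsection{Descending histories}

We eliminate the hidden history and keep only its endpoint:
\begin{equation}
 D_0=\{x_0\},\qquad
 D_t=\{z\in\overline{K_t}:z\le z'\text{ for some }z'\in D_{t-1}\},\qquad
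 h_t(\theta)=\max_{z\in D_t}\ip\theta z.
 \label{eq:chains}
\end{equation}
The scale of \(z\) records the cost of reaching its ray.

\begin{lemma}[Reduced history]
\label{lem:history}
The sets \(D_t\) are nonempty, compact and convex. For \(t\ge1\),
\[
 e^{-\OPT_t}h_0\le h_t\le h_{t-1}\qquad\text{on }\overline{\C^*}.
\]
\end{lemma}

\subsection{The barrier rule}

\begin{definition}[Order-concentrated barrier]
\label{def:barrier}
For \(\nu>0\), a \emph{\(\nu\)-barrier} is a convex \(C^1\) function
\(F:\C^*\to\R\) that tends to \(+\infty\) at every boundary point and satisfies
\[
 F(\lambda\theta)=F(\theta)-\nu\log\lambda\quad(\lambda>0),
 \qquad y(\theta):=-\nabla F(\theta)\in\C.
\]
It is \emph{order-concentrated} if the following holds for every convex
\(h:\R^n\to\R\) with \(\int_{\C^*}e^{-h-F}<\infty\). Under the probability
measure proportional to \(e^{-h-F}\), the vector \(y\) has a mean \(\bar y\), and
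\begin{equation}
 \E\norm{y-\bar y}_{\bar y}\le\tfrac14.
 \label{eq:oc}
\end{equation}
\end{definition}

The \emph{barrier rule} responds with
\begin{equation}
 \boxed{\;x_t=\frac{\int_{\C^*}\nabla h_t(\theta)\,e^{-h_t(\theta)-F(\theta)}\,\dd\theta}
 {\int_{\C^*}e^{-h_t(\theta)-F(\theta)}\,\dd\theta}.\;}
 \label{eq:rule}
\end{equation}

\begin{theorem}[Concentration controls movement]
\label{thm:movement}
If \(F\) is an order-concentrated \(\nu\)-barrier, then \eqref{eq:rule}
satisfies \(x_t\in K_t\) and is \(15(n+\nu)\)-competitive.
\end{theorem}

\section{Order Concentration of Barrier Gradients}
\label{sec:concentration}

Multiplying a barrier by \(k\) sharpens the measure and multiplies \(\nu\) by
\(k\). The question is how small \(k\) can be. Define
\begin{equation}
 U(x)=\log\int_{\C^*}e^{-\ip\xi x}\,\dd\xi,
 \qquad
 F_{\rm ent}(\theta)=\sup_{x\in\C}\{-\ip\theta x-U(x)\}.
 \label{eq:entropic}
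\end{equation}

\begin{theorem}[Order concentration on every cone]
\label{thm:entropic}
There is a universal constant \(c\) such that, for every proper cone in
\(\R^n\), \(n\ge2\), and every \(k\ge c\log^4n\), the function
\(kF_{\rm ent}\) is an order-concentrated \(kn\)-barrier.
\end{theorem}

Inequality \eqref{eq:oc} controls all linear functionals in \(\C^*\)
simultaneously. A union bound over a net would call for \(k\) of order at least
\(n\), and so would give a ratio no better than quadratic. Our proof first
shows that the Hessian of the barrier is nearly constant over typical samples.
It then compares the gradient with a Gaussian vector, whose order norm is a
mean width.

For matrices, a net in \(\R^d\) suffices, although the cone has dimension
\(d(d+1)/2\). This removes the logarithms.

\begin{theorem}[Order concentration on the SPD cone]
\label{thm:logdet}
There is a universal constant \(c\) such that \(-cd\log\det\) is an
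order-concentrated \(cd^2\)-barrier for \(\C=\C^*=\SPD^d\), for every \(d\ge2\).
\end{theorem}

\section{Competitive Ratios and Structured Controllers}
\label{sec:ratios}

\begin{theorem}[Chasing in every Hilbert geometry]
\label{thm:main}
There are universal constants \(c_1,c_2>0\) such that every proper cone
\(\C\subset\R^n\), \(n\ge2\), and every \(d\ge2\) satisfy
\[
 \boxed{\;c_1n\le R(\C)\le c_2\,n\log^4n,
 \qquad c_1d^2\le R(\SPD^d)\le c_2d^2.\;}
\]
\end{theorem}

\begin{corollary}[Linear controller families]
\label{cor:families}
Let \(\mathcal L\) be an \(n\)-dimensional linear space of symmetric
\(d\times d\) matrices that meets \(\SPD^d\), with \(n\ge2\). Let
\(\C=\mathcal L\cap\SPD^d\) and \(R=\min\{n\log^4n,\,d^2\}\).
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item For convex conic requests in \(\C\) and the cost
\(\log\operatorname{cond}(P_{t-1}^{-1}P_t)\), where \(\operatorname{cond}\) is the
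ratio of the extreme eigenvalues, the optimal deterministic ratio is
\(\Omega(n)\) and \(O(R)\).
\item Nonempty relatively closed convex subsets of \(\C\), conic or not, can be
chased in Thompson's metric with ratio \(O(R)\).
\item If the conic requests and the responses are normalized to determinant
one, the ratio in AIRM is \(O(\sqrt d\,R)\).
\end{enumerate}
\end{corollary}

Diagonal, banded, Toeplitz and fixed-sparsity controllers are all linear
families. Whenever they are nonempty, the following sets are valid requests,
and so are their finite intersections:
\[
 \{P\in\C:\norm{PA_t-cB_t}\le c\,\varepsilon_t\text{ for some }c>0\},
 \qquad
 \{P\in\C:\operatorname{cond}(PH_t)\le\kappa_t\}.
\]
The first is a noisy multi-secant equation with unknown gauge \(c\), where
\(\varepsilon_t<\norm{B_t}\). The second asks for a good structured
preconditioner of a changing matrix \(H_t\succ0\). The lower bound in (a)
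concerns the class of all convex requests, not these particular ones.

\section{Causal Multi-Secant Tracking}
\label{sec:secant}

We return to the Riemannian metric
\(\dai(P,Q)=\norm{\log(P^{-1/2}QP^{-1/2})}_F\) and to
\(\Pdet=\{P\in\SPD^d:\det P=1\}\). Call a pair \(A,B\in\R^{d\times m}\),
\(1\le m\le d\), \emph{admissible} if \(A^\top B\in\SPD^m\). Its
\emph{free-gauge fiber} is
\[
 \mathscr G(A,B)=\{P\in\Pdet:PA=cB\text{ for some }c>0\}.
\]
As in Euclidean line chasing, the nearest point is not a safe response.

\begin{proposition}[Least change is not least total change]
\label{prop:greedy}
The AIRM nearest-point rule has unbounded competitive ratio on the free-gauge
fibers in \(\mathscr P_2\). The same holds on the fibers
\(\{P\in\mathscr P_3:Pa=b\}\) of \citet{li2026}.
\end{proposition}

Action fibers have a symmetry that lets us use rank-one tilts only. Form \(D_t\)
by \eqref{eq:chains} in \(\SPD^d\), starting at \(P_0\) and taking for \(K_t\)
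the cone generated by \(\mathscr G(A_t,B_t)\). Define
\begin{equation}
 J_t=\int_{\R^d}uu^\top\exp\Bigl(-\max_{Q\in D_t}u^\top Qu\Bigr)\dd u,
 \qquad P_t=(\det J_t)^{1/d}J_t^{-1}.
 \label{eq:rankone}
\end{equation}

\begin{theorem}[Competitive multi-secant updates]
\label{thm:secant}
Let \((A_t,B_t)\) be any admissible pairs, nested or not, of any widths.
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item For \(P_0\in\Pdet\), rule \eqref{eq:rankone} satisfies
\(P_t\in\mathscr G(A_t,B_t)\) and is \(d(d+2)/\sqrt2\)-competitive in \(\dai\).
\item For the fibers \(\{P\in\SPD^d:PA_t=B_t\}\), with no determinant
constraint, there is a rule that is \(\sqrt2\,d(d+3)\)-competitive in \(\dai\).
\end{enumerate}
\end{theorem}

Suppose that \(A_t=H_tB_t\) for unknown Hessians \(H_t\succ0\). The inverse
shapes \((\det H_t)^{1/d}H_t^{-1}\) are then a feasible offline path. The total
deformation in (a) is at most \(d(d+2)/\sqrt2\) times the length of that path,
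including its initial distance from \(P_0\). The rule needs neither
\(\det H_t\) nor a bound on the drift.

\section{Discussion}

\paragraph{One monotone path.}
Before normalization, both rules integrate a fixed cone-valued function against
an increasing measure. The resulting path increases in the cone order, and a
scalar potential bounds its length: a partition function in
Theorem~\ref{thm:movement} and a determinant in Theorem~\ref{thm:secant}.
This is why no diameter or curvature parameter appears.

\paragraph{What remains open.}
We do not know whether a logarithmic factor is necessary for some cone. The
AIRM bounds in Corollary~\ref{cor:families}(c) and Theorem~\ref{thm:secant} are
not shown to be optimal. Theorem~\ref{thm:secant} does not cover requests that
fix both the gauge and the determinant. The measures in \eqref{eq:rule} and
\eqref{eq:rankone} are log-concave, but the rules retain the whole history and
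are analyzed with exact integrals. We prove no running-time bound and no
convergence rate for an optimizer that uses them.

\section*{Reproducibility Statement}

The paper contains no experiments. The external inequalities are stated in
Appendices~\ref{app:concentration} and~\ref{app:ratios}, and the remaining
steps are proved in the appendices.

\section*{Broader Impact Statement}

These are mathematical results about online selection. We foresee no direct
societal effect beyond their possible use in the design of numerical methods.

\appendix

\section{Proofs for the Reduction and the Barrier Rule}

\begin{proof}[Proof of Lemma~\ref{lem:history}]
By induction, \(D_t\) is a closed convex subset of the compact interval
\(\{0\le z\le x_0\}\). Each of its points lies below a point of \(D_{t-1}\), so
\(h_t\le h_{t-1}\) on \(\overline{\C^*}\).

Given a feasible path \((o_t)\), set \(z_0=x_0\) and
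\(z_t=o_t/M(o_t/z_{t-1})\). Then \(z_t\in K_t\) and \(M(z_t/z_{t-1})=1\), so
\[
 z_t\le z_{t-1}\le e^{\dH(o_{t-1},o_t)}z_t.
\]
Hence \(z_t\in D_t\), and
\(z_t\ge\exp(-\sum_{j\le t}\dH(o_{j-1},o_j))\,x_0\). Take the infimum over
paths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:movement}]
Fix \(T\), and put \(N=n+\nu\) and \(\lambda=e^{-\OPT_T}\). Extend \(h_s\) to
real \(s\in[0,T]\) by linear interpolation. These functions are convex, and on
\(\C^*\) they are nonincreasing in \(s\) and at least \(\lambda h_0\). Define
\[
 \rho_s=e^{-h_s-F},\qquad Z_s=\int_{\C^*}\rho_s,\qquad
 X_s=\int_{\C^*}y\rho_s=Z_s\bar y_s.
\]
The function \(e^{-F}\) extends continuously by zero to \(\partial\C^*\) and is
homogeneous of degree \(\nu\). Also \(h_0(\theta)/|\theta|\) is bounded away from
zero on \(\C^*\). Thus \(\rho_s\) decays exponentially, and \(Z_s\) is finite,
continuous and nondecreasing. The vector \(X_s\in\C\) exists by
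Definition~\ref{def:barrier} and is nondecreasing in the cone order.

\paragraph{Step 1: feasibility.}
The gradient \(\nabla\rho_t=(y-\nabla h_t)\rho_t\) is integrable. On any line
meeting \(\C^*\), the density tends to zero at both ends of the intersection.
Fubini's theorem gives \(\int\nabla\rho_t=0\), and therefore
\(x_t=\bar y_t\in\C\). This includes \(t=0\), since \(\nabla h_0=x_0\).

Almost everywhere \(\nabla h_t\in D_t\). Consequently
\(x_t\in\overline{K_t}\cap\C=K_t\) for \(t\ge1\). The cost of the rule equals
\(\sum_t\dH(X_{t-1},X_t)\).

\paragraph{Step 2: the potential.}
We have \(\rho_T\le\widetilde\rho:=e^{-\lambda h_0-F}\). Since \(y\) is
homogeneous of degree \(-1\), the substitution \(\theta\mapsto\theta/\lambda\)
gives
\begin{equation}
 Z_T\le\int\widetilde\rho=\lambda^{-N}Z_0,
 \qquad
 \int\norm y_{X_0}\widetilde\rho=\lambda^{1-N}\int\norm y_{X_0}\rho_0.
 \label{eq:scaling}
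\end{equation}
Moreover, \eqref{eq:oc} implies, for every \(s\),
\begin{equation}
 \int\norm y_{X_s}\rho_s=\E_s\norm y_{\bar y_s}\le\tfrac54,
 \label{eq:fivefourths}
\end{equation}
where \(\E_s\) denotes expectation under \(\rho_s/Z_s\).

\paragraph{Step 3: one doubling.}
Let \(a<b\) with \(Z_b\le2Z_a\). Then \(\rho_a/Z_a\le2\rho_b/Z_b\), so
\[
 \norm{\bar y_a-\bar y_b}_{\bar y_b}
 \le\E_a\norm{y-\bar y_b}_{\bar y_b}
 \le2\,\E_b\norm{y-\bar y_b}_{\bar y_b}\le\tfrac12.
\]
Thus \(\bar y_a\ge\bar y_b/2\) and \(X_a\ge X_b/4\). For \(a\le s\le s'\le b\),
\eqref{eq:order} yields
\[
 \dH(X_s,X_{s'})\le4\norm{X_{s'}-X_s}_{X_b}
 \le4\int\norm y_{X_b}(\rho_{s'}-\rho_s).
\]
The right side telescopes. By \eqref{eq:fivefourths}, its sum over any
partition of \([a,b]\) is at most \(5\).

\paragraph{Step 4: summation.}
Suppose that \(N\,\OPT_T\ge\log2\). By \eqref{eq:scaling}, \([0,T]\) splits into
at most
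\[
 \lceil N\,\OPT_T/\log2\rceil\le2N\,\OPT_T/\log2
\]
intervals as in Step 3. The triangle inequality bounds the cost by
\(15N\,\OPT_T\).

Otherwise, use \(X_t\ge X_0\) with \eqref{eq:order}, \eqref{eq:scaling} and
\eqref{eq:fivefourths}. The cost is at most
\[
 \int\norm y_{X_0}(\rho_T-\rho_0)
 \le\tfrac54\bigl(e^{N\,\OPT_T}-1\bigr)\le2N\,\OPT_T.\qedhere
\]
\end{proof}

\section{Proofs of Order Concentration}
\label{app:concentration}

\subsection{External inequalities}

A random vector is \emph{isotropic} if it has mean zero and identity covariance.
Below, \(G\) is a standard Gaussian vector in \(\R^n\), \(n\ge2\), and \(c_0\) is
a universal constant. Unsubscripted matrix norms are operator norms.

\begin{enumerate}[label=(I\arabic*),itemsep=0.2em]
\item \citep{brascamp1976} Let a probability density on an open convex set be
proportional to \(e^{-h-V}\), with \(h\) convex, \(V\in C^2\) and
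\(\nabla^2V\succ0\). Then
\(\Var f\le\E[\nabla f^\top(\nabla^2V)^{-1}\nabla f]\) for locally Lipschitz
\(f\in L^2\). The case of nonsmooth \(h\) follows by mollification on compact
convex subsets.

\item \citep{klartag2023} If \(X\) is isotropic and log-concave in \(\R^n\), then
\(\Var f(X)\le c_0\log n\;\E|\nabla f(X)|^2\).

\item \citep[for the \(L_n\)-centroid body]{milman2015} If \(X\) is isotropic and
log-concave in \(\R^n\), then
\(\E_G(\E_X|\ip XG|^n)^{1/n}\le c_0\,n\log^2n\).
\end{enumerate}

We also use a standard consequence of a Poincar\'e inequality
\(\Var f\le k^{-1}\E\,\Gamma(f)\), where \(\Gamma(f)\) is the squared length of the
gradient in a Riemannian metric. If \(\Gamma(f)\le1\), then \(\E e^{\lambda f}<\infty\)
for \(|\lambda|<2\sqrt k\) \citep[Section~4.4]{bgl2014}.

\subsection{Pointwise geometry of the entropic barrier}

Write \(F=F_{\rm ent}\), \(y=-\nabla F\) and \(S=\nabla^2F\). The function \(U\) is
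smooth and strictly convex, satisfies \(U(\lambda x)=U(x)-n\log\lambda\), and
\(-\nabla U\) maps \(\C\) diffeomorphically onto \(\C^*\)
\citep{vinberg1963,guler1996}. By conjugacy, its inverse is \(y\), and
\(S(\theta)=\nabla^2U(y(\theta))^{-1}\). Homogeneity gives
\(F(\lambda\theta)=F(\theta)-n\log\lambda\) and \(y=S\theta\).

If \(\theta\in\partial\C^*\), choose \(v\in\overline\C\setminus\{0\}\) with
\(\ip\theta v=0\). Since \(U(x+sv)\to-\infty\) as \(s\to\infty\), the supremum in
\eqref{eq:entropic} is infinite. By lower semicontinuity \(F\) diverges at the
boundary. Hence \(F\) is an \(n\)-barrier.

At the point \(\theta\), let \(\partial_i\) denote differentiation in the direction
\(S(\theta)^{-1/2}e_i\).

\begin{lemma}[Third derivatives and Gaussian width]
\label{lem:pointwise}
Put \(\kappa^2=4c_0\log n\) and \(\omega=e\,c_0\log^2n\). At every
\(\theta\in\C^*\) there are symmetric matrices \(H_1,\dots,H_n\) such that
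\[
 \partial_iS=-S^{1/2}H_iS^{1/2},\qquad
 \sum_iH_i^2\preceq\kappa^2I,\qquad
 \E_G\norm{S^{1/2}G}_{y}\le\omega.
\]
\end{lemma}

\begin{proof}
Let \(\xi\) have density proportional to \(e^{-\ip\xi y}\) on \(\C^*\), where
\(y=y(\theta)\). Its mean is \(\theta\) and its covariance is \(S^{-1}\). Thus
\(X=S^{1/2}(\xi-\theta)\) is isotropic and log-concave.

The third derivative of \(U\) is minus the third central moment of \(\xi\), and
\(\partial_iy=-S^{1/2}e_i\). It follows that
\[
 \partial_i(S^{-1})=S^{-1/2}H_iS^{-1/2},\qquad H_i=\E[X_iXX^\top],
\]
which is the first identity. For a unit vector \(v\), put
\(H_v=\E[\ip XvXX^\top]\). Symmetry of the third-moment tensor gives
\(v^\top(\sum_iH_i^2)v=\norm{H_v}_F^2\). By Cauchy--Schwarz and (I2),
\[
 \norm{H_v}_F^2=\E[\ip Xv\,X^\top H_vX]
 \le\sqrt{\Var(X^\top H_vX)}\le\kappa\norm{H_v}_F.
\]
This proves the second claim.

For the third, take \(\ell\in\C^*\) with \(\ip\ell y=1\). The event
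\(\xi\in n\ell+\C^*\) has probability \(e^{-n}\). Conditioned on it, \(\xi\) has
the law of \(\xi+n\ell\). Jensen's inequality therefore gives
\[
 |n\ip\ell u|^n\le e^n\,\E|\ip{\xi-\theta}u|^n.
\]
Take the supremum over \(\ell\) and set \(u=S^{1/2}G\). We obtain
\(\norm{S^{1/2}G}_y\le(e/n)(\E_X|\ip XG|^n)^{1/n}\). Now apply (I3).
\end{proof}

\subsection{Concentration of the Hessian}

Fix a convex \(h\) and a probability measure \(\mu\propto e^{-h-kF}\) on
\(\C^*\), where
\begin{equation}
 p=\max\{3,\lceil\log_2n\rceil\},\qquad
 k\ge\max\{4p^2\kappa^2,\,(400\,\omega)^2\}.
 \label{eq:k}
\end{equation}
The threshold is \(O(\log^4n)\). By (I1),
\begin{equation}
 \Var f\le\frac1k\,\E\sum_i(\partial_if)^2.
 \label{eq:poincare}
\end{equation}
A linear change of coordinates alters \(F\) only by a constant, so
Lemma~\ref{lem:pointwise} and \eqref{eq:poincare} hold in all linear coordinates.

\begin{lemma}[A common metric]
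\label{lem:hessian}
There are linear coordinates in which \(\E\norm S\le4\) and
\(\Lambda:=\max\{\norm S,\norm{S^{-1}}\}\) satisfies
\(\E\Lambda^{2p}\le2\cdot16^p\).
\end{lemma}

\begin{proof}
We proceed in three steps.

\paragraph{Step 1: integrability.}
Let \(B=LS^{\pm1}L^\top\), with \(L\) constant and invertible. Then
\(\partial_iB=B^{1/2}\widetilde H_iB^{1/2}\), where the \(\widetilde H_i\) arise
from \(\mp H_i\) by a common orthogonal conjugation. In particular,
\(\sum_i\widetilde H_i^2\preceq\kappa^2I\). Cauchy--Schwarz gives
\[
 \sum_i(\partial_i\tr B)^2
 \le\tr B\sum_i\tr(B\widetilde H_i^2)\le\kappa^2(\tr B)^2.
\]
Exponential integrability, applied to \(\kappa^{-1}\log\tr B\), shows that
\(\tr B\) has finite moments of every order below \(2\sqrt k/\kappa\), and
\(2\sqrt k/\kappa\ge4p\).

\paragraph{Step 2: moments relative to the mean.}
Choose \(L\) so that \(\E B=I\). In an eigenbasis of \(B\),
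\[
 |(\partial_iB^p)_{ab}|
 \le p\max\{\lambda_a,\lambda_b\}^p\,|(\widetilde H_i)_{ab}|.
\]
Hence \(\sum_i\norm{\partial_iB^p}_F^2\le2p^2\kappa^2\tr B^{2p}\). Applying
\eqref{eq:poincare} to each entry of \(B^p\) gives
\[
 \E\tr B^{2p}-\tr\bigl[(\E B^p)^2\bigr]\le\tfrac12\,\E\tr B^{2p}.
\]
Let \(B'\) be an independent copy of \(B\). For positive numbers,
\(\alpha^p\beta^p\le\frac12(\alpha^{2p-1}\beta+\alpha\beta^{2p-1})\). Expanding
in the eigenbases of \(B\) and \(B'\), and then using \(\E B'=I\) and H\"older's
inequality, we find
\[
 \tr\bigl[(\E B^p)^2\bigr]=\E\tr(B^pB'^p)\le\E\tr B^{2p-1}
 \le n^{1/(2p)}\bigl(\E\tr B^{2p}\bigr)^{1-1/(2p)}.
\]
Thus \(\E\tr B^{2p}\le4^pn\le9^p\), and \(\norm B\) has \(L^{2p}\) norm at most
\(3\).

\paragraph{Step 3: balancing \(S\) and its inverse.}
The equation \(Q(\E S)Q=\E S^{-1}\) has a solution \(Q\succ0\). Changing
coordinates so that \(S\) becomes \(Q^{1/2}SQ^{1/2}\), we may assume
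\[
 \E S=\E S^{-1}=:\overline S,\qquad \sigma:=\norm{\overline S}.
\]
By Step 2, both \(\norm S\) and \(\norm{S^{-1}}\) have \(L^{2p}\) norm at most
\(3\sigma\). Let \(v\) be a top unit eigenvector of \(\overline S\). From
\eqref{eq:poincare} and \(k\ge36\kappa^2\),
\[
 \E|S^{\pm1}v-\sigma v|^2
 \le\frac{\kappa^2}k\,\E\norm{S^{\pm1}}^2\le\frac{\sigma^2}4.
\]
Consequently \(1=\E\ip{Sv}{S^{-1}v}\ge\sigma^2-\sigma^2/4\). Hence
\(3\sigma\le2\sqrt3<4\), which proves the lemma.
\end{proof}

\subsection{Concentration of the gradient}

\begin{proof}[Proof of Theorem~\ref{thm:entropic}]
Use the coordinates of Lemma~\ref{lem:hessian}. Since \(y=S\theta\) and the
log-concave vector \(\theta\) has all moments, \(y\in L^4(\mu)\). Put
\[
 \bar y=\E y,\qquad
 \delta=\E\norm{y-\bar y}_{\bar y}<\infty,\qquad
 g=\E_G\norm G_{\bar y}.
\]
Inequality \eqref{eq:oc} is unchanged when \(y\) is multiplied by \(k\), so it
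suffices to prove \(\delta\le1/4\).

\paragraph{Step 1: localization.}
Let \(\theta\sim\mu\), let \(W\) be an independent Brownian motion, and observe
\(\eta_s=s\theta+W_s\). The conditional law of \(\theta\) at time \(s\) is
proportional to \(e^{\ip{\eta_s}\theta-s|\theta|^2/2}\mu\). In this proof,
\(\E_s\) and \(\Cov_s\) refer to that law.

The martingale \(m_s=\E_sy\) starts at \(\bar y\). It converges to \(y(\theta)\),
because \(\eta_s/s\to\theta\). The filtering equation \citep{fkk1972} reads
\[
 \dd m_s=\Cov_s(y,\theta)\,\dd\widetilde W_s
\]
for a Brownian motion \(\widetilde W\). Apply (I1) with
\(V=kF+s|\theta|^2/2\). Since \(\Lambda\ge1\),
\[
 \Cov_s\theta\preceq\E_s(kS+sI)^{-1}\preceq\frac{\E_s\Lambda}{k+s}I,
 \qquad
 \Cov_sy\preceq\E_s\bigl[S(kS+sI)^{-1}S\bigr]
 \preceq\frac{\E_s\Lambda^2}{k+s}I.
\]
Cauchy--Schwarz gives
\(\norm{\Cov_s(y,\theta)}^2\le(\E_s\Lambda^2)^{3/2}/(k+s)^2\).

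Let \(\tau=\inf\{s:\E_s\Lambda^2\ge64\}\). Doob's maximal inequality yields
\[
 \Prob(\tau<\infty)\le64^{-p}\,\E\Lambda^{2p}\le2\cdot4^{-p}\le1/n.
\]
The quadratic variation up to \(\tau\) satisfies
\[
 \langle m\rangle_\tau\preceq\int_0^\infty\frac{512}{(k+s)^2}\,\dd s\;I
 =\frac{512}kI.
\]

\paragraph{Step 2: Gaussian comparison.}
Conditionally on the whole path, draw a centered Gaussian vector \(G'\) with
covariance \((512/k)I-\langle m\rangle_\tau\). For each \(u\in\R^n\), the
exponential martingale
\[
 \exp\bigl(\mathrm i\ip u{m_{s\wedge\tau}-\bar y}
 +\tfrac12u^\top\langle m\rangle_{s\wedge\tau}u\bigr)
\]
is bounded and has mean one. It follows that \(m_\tau-\bar y+G'\) is a centered
Gaussian with covariance \((512/k)I\). By Jensen's inequality,
\[
 \E\norm{m_\tau-\bar y}_{\bar y}\le\sqrt{512/k}\;g.
\]

On \(\{\tau=\infty\}\) we have \(m_\tau=y\). For the complementary event, note
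that \(\norm u_{\bar y}\le\sqrt{\pi/2}\,g\,|u|\), because every functional \(\ell\)
of dual norm one satisfies \(g\ge\E|\ip\ell G|=\sqrt{2/\pi}\,|\ell|\). Also,
\eqref{eq:poincare} gives \(\E|y-\bar y|^2\le\E\tr S/k\le4n/k\). By
Cauchy--Schwarz,
\begin{equation}
 \delta\le\sqrt{\frac{512}k}\,g
 +\sqrt{\frac\pi2}\,g\sqrt{\frac{4n}k}\sqrt{\frac1n}
 \le\frac{26\,g}{\sqrt k}.
 \label{eq:delta}
\end{equation}

\paragraph{Step 3: closing the estimate.}
For every \(\theta\) we have \(I\preceq\Lambda S\). Enlarging the covariance of a
centered Gaussian increases its expected norm. Together with \eqref{eq:order}
and Lemma~\ref{lem:pointwise}, this gives
\[
 g\le\sqrt\Lambda\;\E_G\norm{S^{1/2}G}_{\bar y}
 \le\sqrt\Lambda\,\norm y_{\bar y}\,\omega.
\]
Lemma~\ref{lem:hessian} implies \(\E\Lambda\le9\), so \(\E\Lambda^{-1/2}\ge1/3\).
Dividing by \(\sqrt\Lambda\) and averaging gives \(g\le3\omega(1+\delta)\). Now
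\eqref{eq:delta} and \eqref{eq:k} give \(\delta\le(1+\delta)/5\), that is,
\(\delta\le1/4\).
\end{proof}

\subsection{The log-determinant barrier}

\begin{proof}[Proof of Theorem~\ref{thm:logdet}]
Let \(k=cd\) with \(c\ge2\). The function \(-k\log\det\) is a \(kd\)-barrier with
\(y=k\Theta^{-1}\). Let \(\mu\) have density \(\rho\propto e^{-h}\det^k\). We use
the Pr\'ekopa--Leindler method of \citet{maurey1991}.

If \(\dT(\Theta,\Theta')\ge t\), simultaneous diagonalization and convexity of
\(h\) give
\[
 \rho\bigl(\tfrac12(\Theta+\Theta')\bigr)
 \ge\cosh(t/2)^k\sqrt{\rho(\Theta)\rho(\Theta')}.
\]
By the Pr\'ekopa--Leindler inequality, any two Borel sets at Thompson distance
at least \(t\) satisfy
\(\mu(\mathcal E)\mu(\mathcal E')\le\cosh(t/2)^{-2k}\).

For \(u\ne0\), put \(f_u=u^\top\Theta^{-1}u\), and let \(a_u\) be a median of
\(f_u\). Since \(\log f_u\) is \(1\)-Lipschitz for \(\dT\),
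\[
 \mu\{|\log(f_u/a_u)|\ge t\}\le4\cosh(t/2)^{-2k}.
\]
Thus \(\Theta^{-1}\) is integrable. After a congruence, assume that
\(\E\Theta^{-1}=I\).

Let \(\mathcal N\) be a \(1/4\)-net of the unit sphere of \(\R^d\) with at most
\(9^d\) points, and put \(Y=\max_{u\in\mathcal N}|\log(f_u/a_u)|\). A union bound
gives
\[
 \mu\{Y\ge t\}\le\min\bigl\{1,\bigl(36\cosh(t/2)^{-2c}\bigr)^d\bigr\}
 \le\min\{1,\,36\cosh(t/2)^{-2c}\}.
\]
Therefore
\[
 \E(e^Y-1)\le\varepsilon(c):=\int_0^\infty e^t\min\{1,\,36\cosh(t/2)^{-2c}\}\,\dd t,
\]
and \(\varepsilon(c)\to0\) as \(c\to\infty\) by dominated convergence.

For \(u\in\mathcal N\) we have \(\E f_u=1\), so \(a_u\le2\) and
\(|f_u-a_u|\le2(e^Y-1)\). Taking expectations gives \(|1-a_u|\le2\varepsilon(c)\).
The standard net bound for symmetric matrices now yields
\[
 \E\norm{\Theta^{-1}-I}\le2\,\E\max_{u\in\mathcal N}|f_u-1|\le8\varepsilon(c).
\]
Choose \(c\) so that \(\varepsilon(c)\le1/32\).
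\end{proof}

\section{Proofs for the Ratios and the Secant Rules}
\label{app:ratios}

\subsection{General cones and linear families}

We use the theorem of \citet{christianson2026} in the following form. There is
a universal \(c>0\) such that, for every norm on \(\R^m\), every deterministic
algorithm for chasing nonempty closed convex sets has competitive ratio at least
\(cm\).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:movement} combined with
Theorems~\ref{thm:entropic} and~\ref{thm:logdet}.

For the lower bounds, fix \(x_0\in\C\) and \(\ell\in\C^*\) with
\(\ip\ell{x_0}=1\). On \(V=\ell^\perp\), define the norm
\[
 |v|_0=\sup_{\theta\in\C^*}\frac{\ip\theta v}{\ip\theta{x_0}}
 -\inf_{\theta\in\C^*}\frac{\ip\theta v}{\ip\theta{x_0}}.
\]
Uniformly for bounded \(v,v'\in V\),
\begin{equation}
 \dH(x_0+\varepsilon v,\,x_0+\varepsilon v')
 =\varepsilon|v-v'|_0+O(\varepsilon^2).
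 \label{eq:tangent}
\end{equation}
If \(v\in V\) and \(x_0+v\in\C\), the ratios
\(\ip\theta{x_0+v}/\ip\theta{x_0}\) include the value \(1\), at \(\theta=\ell\).
Hence \(|v|_0\le2\sinh\dH(x_0,x_0+v)\).

Suppose that a rule on \(\C\) is \(R\)-competitive. Given nonempty closed convex
sets \(Q_t\subset V\) and a large integer \(j\), feed it the cones generated by
\((x_0+Q_t/j)\cap\C\). Normalize its responses as \(x_0+v_t^j/j\), with
\(v_t^j\in Q_t\). By \eqref{eq:tangent}, the offline cost of each finite prefix
is at most \((\OPT^V+o(1))/j\), where \(\OPT^V\) is the offline cost in \(V\) from
the origin. The preceding estimate then shows that \(v_t^j\) is bounded in \(j\).

Let \(v_t\) be the limit of \(v_t^j\) along a fixed nonprincipal ultrafilter. It
lies in \(Q_t\) and depends only on \(Q_1,\dots,Q_t\). By \eqref{eq:tangent}, this
is an \(R\)-competitive algorithm in \((V,|\cdot|_0)\). Therefore
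\(R\ge c(n-1)\). For \(\SPD^d\), take \(n=d(d+1)/2\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:families}]
The cone \(\C\) is proper in \(\mathcal L\), and its order is the restriction of
the Loewner order. Its Hilbert metric is therefore
\(\log\operatorname{cond}(P^{-1}Q)\). Its requests are also requests in
\(\SPD^d\). Both parts of Theorem~\ref{thm:main} apply, which proves (a).

For (b), replace \(P\) by \(P\oplus1\) and each request by the cone that it
generates. This is a problem in an \((n+1)\)-dimensional linear family of
\((d+1)\times(d+1)\) matrices, and
\[
 \dT(P,Q)\le\dH(P\oplus1,\,Q\oplus1)\le2\dT(P,Q).
\]

For (c), let \(P,Q\in\Pdet\). The log-eigenvalues of \(P^{-1}Q\) have sum zero
and range \(\dH(P,Q)\). Hence \(\dH/\sqrt2\le\dai\le(\sqrt d/2)\,\dH\).
\end{proof}

\subsection{Action fibers}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
Let \(\mathscr F\) be either \(\mathscr G(e_1,e_1)\subset\mathscr P_2\) or
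\(\{P\in\mathscr P_3:Pe_1=e_1\}\). Let \(O\) rotate the first two coordinates by
an angle \(\phi\in(0,\pi/2)\). The fibers \(\mathscr F\) and
\(O\mathscr FO^\top\) are closed and totally geodesic, and they meet only at
\(I\). Request them alternately, starting from \(P_0\in\mathscr F\) with
\(\dai(P_0,I)=1\). The offline cost is at most \(1\).

Put \(r_t=\dai(P_t,I)\) and \(l_t=\dai(P_{t-1},P_t)\). The projection inequality
\(r_t^2+l_t^2\le r_{t-1}^2\) gives \(r_t\le1\) and \(l_t\to0\). Every accumulation
point lies in both fibers, so \(r_t\to0\). Conjugating \(P_{t-1}\) by \(O^{\pm1}\)
gives a point of the next fiber, so \(l_t\le c\phi\) for a constant \(c\).

At \(P_t\), the geodesic to \(P_{t-1}\) is normal to the fiber, while the
gradient of \(\dai(I,\cdot)^2\) is tangent to it. The Hessian of this function is
bounded on the unit ball, which contains the geodesic. Therefore
\(r_{t-1}^2-r_t^2\le c'l_t^2\le cc'\phi\,l_t\). Summation gives
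\(\sum_tl_t\ge1/(cc'\phi)\). Let \(\phi\to0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:secant}]
Put \(q_t(u)=h_t(uu^\top)\). Lemma~\ref{lem:history} gives
\(e^{-\OPT_T}q_0\le q_T\) and \(q_t\le q_{t-1}\), where \(\OPT_T\) is the offline
cost in Hilbert's metric. Thus the matrices \(J_t\) are finite and positive
definite, \(J_0\) is a multiple of \(P_0^{-1}\), and rescaling \(u\) gives
\begin{equation}
 J_0\preceq J_1\preceq\dots\preceq J_T\preceq e^{(d+2)\OPT_T/2}J_0.
 \label{eq:monotone}
\end{equation}

\paragraph{Step 1: feasibility.}
Fix \(t\ge1\), and write \(A=A_t\) and \(B=B_t\). Let the columns of \(V\) be a
basis of \(\ker B^\top\). The matrix \(L=[A(A^\top B)^{-1/2},\,V]\) is invertible.
Each \(Q\in D_t\) satisfies \(QA=cB\) for some \(c\ge0\), so
\[
 L^\top QL=cI_m\oplus V^\top QV.
\]
Hence \(q_t(Lv)\) is invariant under orthogonal maps of the first \(m\)
coordinates of \(v\). Its second-moment matrix inherits this symmetry, so
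\(J_t=L(\gamma I_m\oplus\Gamma)L^\top\) for some \(\gamma>0\) and
\(\Gamma\succ0\). It follows that
\[
 L^\top J_t^{-1}A=\gamma^{-1}\begin{pmatrix}(A^\top B)^{1/2}\\0\end{pmatrix}
 =\gamma^{-1}L^\top B.
\]
Thus \(J_t^{-1}A=\gamma^{-1}B\), and \(P_t\in\mathscr G(A_t,B_t)\).

\paragraph{Step 2: movement.}
The log-eigenvalues of \(J_{t-1}^{-1}J_t\) are nonnegative, so their Euclidean
norm is at most their sum. Inversion and normalization of the determinant do not
increase \(\dai\). By \eqref{eq:monotone},
\[
 \sum_{t=1}^T\dai(P_{t-1},P_t)\le\log\frac{\det J_T}{\det J_0}
 \le\frac{d(d+2)}2\,\OPT_T.
\]
Since \(\dH\le\sqrt2\,\dai\), this proves (a).

\paragraph{Step 3: a fixed gauge.}
Form \(J_t\) in dimension \(d+1\), with initial point \(P_0\oplus1\) and pairs
\((A_t\oplus1,\,B_t\oplus1)\). Step 1 gives \(J_t=J_t'\oplus\gamma_t\), and
\(P_t:=\gamma_t(J_t')^{-1}\) satisfies \(P_tA_t=B_t\). By \eqref{eq:monotone} in
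dimension \(d+1\),
\[
 \sum_{t=1}^T\dai(P_{t-1},P_t)
 \le\log\frac{\det J_T'}{\det J_0'}+d\log\frac{\gamma_T}{\gamma_0}
 \le d(d+3)\,\OPT_T,
\]
where \(\OPT_T\) now refers to the enlarged problem. Finally,
\(\dH(P\oplus1,\,Q\oplus1)\le\sqrt2\,\dai(P,Q)\), which proves (b).
\end{proof}

\section{Closest-Work Comparison}

Table~\ref{tab:comparison} lists the guarantees together with their settings.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{@{}p{0.21\textwidth}p{0.38\textwidth}p{0.34\textwidth}@{}}
\toprule
Work & Setting & Guarantee\\
\midrule
\citet{sellke2020} & Convex requests in an \(n\)-dimensional normed space
& Ratio at most \(n\)\\
\citet{christianson2026} & Convex requests in an \(n\)-dimensional normed space
& Ratio \(\Omega(n)\)\\
\citet{li2026} & AIRM; nested actions of one Hessian with known determinant
& Length at most \(\sqrt T\) times the initial error\\
\midrule
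Theorem~\ref{thm:main} & Hilbert's metric; convex requests in any proper cone
of dimension \(n\)
& Ratio \(\Omega(n)\) and \(O(n\log^4n)\); \(\Theta(d^2)\) on \(\SPD^d\)\\
Theorem~\ref{thm:secant} & AIRM; arbitrary admissible actions with the gauge or
the determinant free
& Ratio \(O(d^2)\) for every horizon\\
\bottomrule
\end{tabular}
\caption{Movement guarantees for causal selection.}
\label{tab:comparison}
\end{table}

\end{document}
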